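# Learning a Hidden Graph with Prior Knowledge: Two Extra Queries per Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge-detecting query asks whether a set of vertices contains an edge of a hidden graph. We determine how much is lost by using these queries in place of arbitrary yes/no questions. For every prior distribution $\mu$ on graphs, we give a deterministic adaptive algorithm that learns each graph $G$ with $m$ edges using at most
$$\log\frac1{\mu(G)}+2m+O(\sqrt m+1)$$
queries. The excess does not depend on the prior or on the number of vertices. Both the coefficient $2$ and the order $\sqrt m$ are best possible. For graphs of degeneracy $o(\sqrt m)$, the optimal coefficient drops to $1$. In particular, every family $\mathcal F$ of graphs with at most $m$ edges can be learned with $\log|\mathcal F|+2m+O(\sqrt m)$ queries.

# Chapter 1. Introduction

## 1.1. Motivation

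An experimenter who wants to know which pairs of chemicals react usually knows something beforehand. In genome sequencing the reacting pairs may form a matching or a Hamiltonian cycle. Elsewhere one may know the degrees, the shape of the network without its labels, or a statistical model fitted to earlier experiments. Algorithms that use such knowledge have mostly been designed one family at a time.

Shih's thesis [14] contains two different lower bounds. One counts the candidate graphs. The other, stated for the complete graph, observes that each edge needs a query of its own. Prior knowledge can lower the first cost, but in general it cannot remove the second. This suggests our question:

*Can every kind of prior knowledge be used in full at a fixed extra price per edge, and if so, what is the price?*

## 1.2. Mathematical formulation

Let $G=(V,E)$ be a hidden graph on a known set of $n$ vertices. Its number $m$ of edges is unknown. For $S\subseteq V$, the query $Q(S)$ returns $1$ if $S$ contains an edge and $0$ otherwise. A *learning algorithm* is a deterministic adaptive algorithm that identifies every graph on $V$. We write $c(G)$ for the number of queries it makes on $G$. A *prior* is a probability distribution $\mu$ that gives positive probability to each graph on $V$. Logarithms have base 2.

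With arbitrary yes/no questions, Shannon's code [13] identifies $G$ in $\lceil\log(1/\mu(G))\rceil$ steps. We ask how closely edge-detecting queries can follow it.

Earlier work treats particular families. Grebinski and Kucherov [9] studied Hamiltonian cycles, Alon et al. [2] matchings, and Alon and Asodi [1] the non-adaptive search for a copy of a given graph. Johann [10] found $m$ edges of a known graph with $N$ edges, for known $m$, using $m(\lceil\log(N/m)\rceil+7)$ queries. For general graphs, Angluin and Chen [3] used $O(m\log n)$ queries. Shih [14] obtained $(2\log n+9)m$, and Chang, Fu and Shih [4] obtained $m\log n+10m+3n$. These general bounds spend a logarithmic number of queries per edge of a sparse graph, however few candidates there are.

General prior knowledge has been studied in ordinary group testing, where every set of items can be tested. Li et al. [11] treated independent items. Gonen, Langberg and Sprintson [8] learned any family $\mathcal F$ of $w$-element sets with $O(\log|\mathcal F|+w\log^2w)$ tests. Nikpey, Sarkar and Saeedi Bidokhti [12] allowed correlated priors, with an expected cost of the order of the entropy plus a bound on the number of positives. These results do not apply to graphs, because a query tests all pairs in $S$ and is useless if $S$ contains a known edge. Dagan, Filmus, Gabizon and Moran [5] studied the excess over entropy for other restricted sets of questions.

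In this paper we prove the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $V$ and every prior $\mu$, some learning algorithm satisfies, for all $G$,*
$$c(G)\le\log\frac1{\mu(G)}+2m+C(\sqrt m+1).$$

**Theorem 2.** *For every $0<\varepsilon\le1$ there is a constant $C_\varepsilon$ such that, for every $V$ and every prior $\mu$, some learning algorithm satisfies, for all $G$,*
$$c(G)\le\log\frac1{\mu(G)}+(1+\varepsilon)m+C_\varepsilon(d+1)^2,$$
*where $d$ is the degeneracy of $G$.*

Section 2.3 gives the matching lower bounds. Only queries are counted: the algorithms compute with the whole prior and need not run in polynomial time.

# Chapter 2. Preliminaries

## 2.1. Notations

For disjoint $A,B\subseteq V$, let $e(A,B)$ be the number of edges of $G$ between them. The *degeneracy* of $G$ is the least $d$ such that every nonempty subgraph has a vertex of degree at most $d$. Any $t$ vertices then span at most $dt$ edges. A matching is *induced* if its endpoints span no other edge. A *dyadic interval* is a subinterval of $[0,1)$ of the form $[i2^{-\ell},(i+1)2^{-\ell})$ with integers $i,\ell\ge0$.

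A graph is *consistent* if it agrees with all answers received so far. A statement is *known* if it holds in every consistent graph.

## 2.2. Models

### 2.2.1. Beliefs and tolls

Our algorithms maintain a *belief* $P$, a probability distribution whose support is exactly the set of consistent graphs. Initially $P=\mu$. If a part of the run on $G$ makes $t$ queries and changes $P$ to $P'$, its *toll* is
$$t+\log P(G)-\log P'(G).$$
Tolls add, and may be negative. When $G$ is identified its belief is $1$, so
$$c(G)=\log\frac1{\mu(G)}+\text{total toll}.\tag{1}$$

We change the belief in two ways.

(1) After a query, we condition on the answer. An answer of probability $p$ has toll $1+\log p$.

(2) Given a real function $f$ on graphs, we may *reweight by $f$*: multiply each $P(F)$ by $2^{-f(F)}$ and normalize. This uses no query and has toll
$$f(G)+\log\sum_FP(F)2^{-f(F)}.\tag{2}$$

The second operation is the familiar multiplicative-weights update. Every toll bound below holds for every starting belief and every consistent $G$, so the procedures can be combined freely.

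### 2.2.2. Pools

A *pool* is a finite set $X$ of items, each positive or negative according to the hidden graph, such that for any $Y\subseteq X$ one query decides whether $Y$ contains a positive item. We call this *testing* $Y$. We use two kinds of pools.

(1) Let $X$ and $A$ be disjoint sets known to be independent. In the pool $(X\mid A)$, a vertex of $X$ is positive if it has a neighbor in $A$. We test $Y$ by $Q(Y\cup A)$.

(2) Let $H$ be a graph known to contain all edges of $G$ on $V(H)$, and let $X$ be an induced matching of $H$. An item is positive if it is an edge of $G$. We test $Y$ by querying the set of its endpoints.

## 2.3. Lower bound

Part (2) below is the argument of [14, Lemma 3.2.1].

**Theorem 2.3.1.** *Every learning algorithm has the following properties.*

1. *There is a prior $\mu$ with $c(G)\ge\log(1/\mu(G))$ for all $G$.*
2. *Every $G$ satisfies $c(G)\ge m$.*
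3. *If $G$ consists of two disjoint copies of $K_t$, $t\ge2$, and isolated vertices, then $c(G)\ge2m+t>2m+\sqrt m$.*

**Proof.** Kraft's inequality gives $\sum_G2^{-c(G)}\le1$. Normalizing these weights proves (1).

For a pair $xy$, let $G_{xy}$ differ from $G$ in that pair only. The run on $G$ must contain a query $S$ that distinguishes $G$ from $G_{xy}$. If $xy\in E$, then $xy$ is the only edge of $G$ in $S$. Different edges therefore need different queries, which proves (2).

For (3), let $x$ and $y$ lie in different cliques. Then $S$ is independent in $G$ and contains $x$ and $y$, so it contains no other vertex of the cliques. This gives $t^2$ further queries. Since $m=t(t-1)$, the total is at least $m+t^2=2m+t$. □

A prior may give any one graph probability arbitrarily close to $1$. Hence the excess in Theorem 1 cannot be lowered below $2m+\sqrt m$, nor that in Theorem 2 below $m$. The two cliques have $d=t-1$, so for $\varepsilon<1$ a term of order $d^2$ is also necessary in Theorem 2.

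## 2.4. Two Algorithms

We need two searches, adapted from the codes of Shannon [13] and of Gilbert and Moore [7]. Both use the following bisection.

**Lemma 2.4.1.** *Let $j\in\{1,\dots,r+1\}$ be a function of the hidden graph, and put $p_i=P(j=i)$. Suppose that for each $i\le r$ one query decides whether $j\le i$. Suppose the values with $p_i>0$ are given disjoint dyadic intervals of lengths $2^{-\ell_i}$, in order from left to right. Then $j$ can be found with toll at most $\ell_j+\log p_j$.*

**Proof.** Start with $[0,1)$. While the current interval contains at least two assigned intervals, pass to the half that contains the interval of $j$. Either this half is already known, or a question of the form "$j\le i$?" decides it. At most $\ell_j$ queries are made. The answers depend only on $j$ and determine it, so the belief of $G$ is divided by $p_j$. □

**Algorithm A. FIND_ONE($X$)**, for a pool of $r$ items

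1. For $i=1,\dots,r$, choose among the remaining items an $x_i$ that maximizes $p_i=P(x_1,\dots,x_{i-1}\text{ are negative and }x_i\text{ is positive})$.
2. Let $j$ be the index of the first positive item, or $r+1$ if there is none. Find $j$ by bisection.
3. **Output** $x_j$, or "none" if $j=r+1$.

The procedure **FIND_ALL($X$)** repeats FIND_ONE, deleting each item found, until the output is "none".

**Lemma 2.4.2.** *FIND_ONE can be run with toll at most $1$. Hence FIND_ALL has toll at most $w+1$ on a pool with $w$ positive items.*

**Proof.** The greedy choice gives, for $i<r$,
$$p_{i+1}\le P(x_1,\dots,x_{i-1}\text{ are negative and }x_{i+1}\text{ is positive})\le p_i.$$
Let $p_{r+1}$ be the probability of "none". Discard values of probability zero and put $\ell_i=\lceil\log(1/p_i)\rceil$. Lay the intervals for $i\le r$ consecutively from $0$. Their lengths are non-increasing powers of two, so they are dyadic. Place the interval for $r+1$ at the right end of $[0,1)$. The total length is at most $1$, so the intervals are disjoint, and Lemma 2.4.1 applies. □

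**Algorithm B. FIND_EDGE($S$)**, for $S=\{v_1,\dots,v_r\}$

1. Let $j$ be least such that $\{v_1,\dots,v_j\}$ contains an edge, or $r+1$ if there is no such index. Find $j$ by bisection.
2. **If** $j=r+1$, **output** "independent" and stop.
3. $u\leftarrow$ FIND_ONE$(\{v_1,\dots,v_{j-1}\}\mid\{v_j\})$.
4. **Output** $uv_j$.

**Lemma 2.4.3.** *FIND_EDGE can be run with toll at most $3$.*

**Proof.** Cut $[0,1)$ into consecutive intervals of lengths $p_i=P(j=i)$. An interval of length $p>0$ contains a dyadic interval whose length lies in $(p/4,p/2]$. By Lemma 2.4.1, line 1 has toll at most $2$. Line 3 has toll at most $1$. □

# Chapter 3. Main Result

## 3.1. Algorithms

Like the algorithms of [3] and [14], ours splits $V$ into independent sets and learns the edges between them. From [14] we also take two ideas: removing a maximal matching to obtain an independent set, and charging searches to the edges that a greedy partition forces to exist.

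These ideas and Section 2.4 give a constant toll per edge. The sharp constants require more, because locating the two endpoints of an edge separately can already cost a toll of $2$. We therefore first locate them approximately, which is nearly free.

Write $q(Z)$ for the probability, under the current belief, that $Z$ contains a positive item.

**Algorithm 1. COVER($X,\theta$)**, for a pool $X$ and $0<\theta\le1$

1. $L\leftarrow\lceil15/\theta\rceil$, $Y\leftarrow\emptyset$, $R\leftarrow X$, $T\leftarrow X$.
2. **Repeat** lines 3–6.
3. **If** $q(T)<1/2$, test $T$. If this test is negative, **output** $Y$ and stop.
4. Choose a smallest $Z\subseteq T$ with $q(Z)\ge1/2$.
5. **If** $|Z|\le L$, reweight by the function that is $\theta$ when $Z$ contains a positive item and $0$ otherwise. Set $Y\leftarrow Y\cup Z$, $R\leftarrow R\setminus Z$, $T\leftarrow R$.
6. **Else** test $Z$. If it is positive, set $T\leftarrow Z$. Otherwise delete $Z$ from both $R$ and $T$.

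The next algorithm uses COVER to find a small graph $H$ of candidate edges. It then splits $H$ into pools.

**Algorithm 2. BIPARTITE($A,B,\gamma$)**, for disjoint known independent sets $A,B$ and $0<\gamma\le1$

1. $\theta\leftarrow\gamma/4$, $g\leftarrow\lceil80/\theta^2\rceil$.
2. $A'\leftarrow$ COVER$((A\mid B),\theta)$.
3. Split $A'$ into $\lceil|A'|/g\rceil$ sets $A_i$ of size at most $g$. For each $i$, set $B_i\leftarrow$ COVER$((B\mid A_i),\theta)$.
4. Let $H$ be the graph on $A\cup B$ with edge set $\bigcup_iA_i\times B_i$.
5. **While** $H$ has a vertex $v$ of degree at least $g^2$, run FIND_ALL$(N_H(v)\mid\{v\})$ and delete $v$ from $H$.
6. Split the remaining edges of $H$ into at most $2g^4$ induced matchings. Run FIND_ALL on each.
7. **Output** the edges found.

The third algorithm partitions $V$ into independent sets without learning most of the edges. Its parameters are $a\ge1$ and $0\le\delta\le1$. Put
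$$\alpha=12(a+1),\qquad r_k=1+\lfloor\delta k\rfloor,\qquad\varphi(k)=kr_k.$$
The *levels* are $k=1,2,4,\dots$, up to the first power of two above $n/2$. A *scheme* $\sigma$ lists $r_k$ colorings $V\to\{1,\dots,k\}$ at each level $k$. The colorings need not be proper.

A coloring at level $k$ is *bad* for a graph $F$ if $F$ has a matching of $k$ edges, each with both ends of the same color. Let $\kappa_\sigma(F)$ be the first level that has a coloring not bad for $F$. The last level always qualifies. Let $k_0(F)$ be the least power of two $k\ge1$ with $k^2\ge3\cdot2^{4\alpha+1}|E(F)|$. Define
$$f_\sigma(F)=1+\alpha\varphi(k_0(F))-\alpha\varphi(\kappa_\sigma(F)).$$

**Algorithm 3. PARTITION($a,\delta$)**

1. Choose a scheme $\sigma$ with $\sum_FP(F)2^{-f_\sigma(F)}\le1$, and reweight by $f_\sigma$.
2. **For** each coloring of $\sigma$, in order of increasing level $k$, **do** lines 3–4.
3. In each color class, call FIND_EDGE repeatedly, removing the endpoints of each edge found, until the remainder is independent. Abandon the coloring as soon as $k$ edges have been found for it in total.
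4. **If** the coloring was not abandoned, **output** the nonempty remainders, together with the removed vertices as singletons, and stop.

The last algorithm removes one maximal independent set in each *phase*. Vertices are handled in *blocks* while the blocks are large, and as *single* vertices afterwards. With $g$ as in Algorithm 2, put
$$b=2g^4+2,\qquad s=\lceil4b/\gamma\rceil.$$
These numbers depend only on $\gamma$.

**Algorithm 4. HIDDEN_GRAPH($\mathcal J,\gamma$)**, for a partition $\mathcal J$ of $V$ into known independent sets, the blocks

1. **While** vertices remain, **do** lines 2–7.
2. Dissolve each block with fewer than $s$ vertices into single vertices. Set $I\leftarrow\emptyset$.
3. **For** each block $J$ in turn, set $I_J\leftarrow I$, run BIPARTITE$(J,I_J,\gamma)$, and move from $J$ to $I$ all vertices with no neighbor in $I_J$.
4. **For** each single $v$ in turn, run FIND_ONE$(I\mid\{v\})$. If the output is "none", move $v$ to $I$. Otherwise call the output $u_v$.
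5. **For** each block $J$, run BIPARTITE$(J,I\setminus I_J,\gamma)$.
6. **For** each single $v\notin I$, run FIND_ALL$(I\setminus\{u_v\}\mid\{v\})$.
7. Remove the vertices of $I$.
8. **Output** all edges found.

## 3.2. Analysis

### 3.2.1. Query complexity

The output of COVER can be large even when there are few positive items. The next lemma shows that it then earns a negative toll, which will pay for examining the output.

**Lemma 3.2.1.** *If $X$ has $w$ positive items, COVER outputs a set $Y$ containing all of them, with toll at most*
$$\theta w+1-\frac{\theta^2}{80}|Y|.$$

**Proof.** Two invariants hold throughout: all positive items lie in $Y\cup R$, and either $T=R$ or $q(T)=1$. Thus a test in line 3 is a test of $R$, and the output is correct. At line 4 we have $q(T)\ge1/2$, so a nonempty $Z$ exists.

A positive answer in line 3 or a negative answer in line 6 has probability at most $1/2$, and so has toll at most $0$. The final negative answer in line 3 has toll at most $1$.

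Consider a positive answer in line 6. The events "$y$ is the only positive item of $Z$" are disjoint, so one of them has probability at most $q(Z)/|Z|$. For this $y$, the minimality of $Z$ gives
$$\frac12>q(Z\setminus\{y\})\ge q(Z)\Bigl(1-\frac1{|Z|}\Bigr).$$
The toll of the answer is therefore
$$\log(2q(Z))\le\log\frac{|Z|}{|Z|-1}\le\frac{3}{2(|Z|-1)}.$$

Let $Z_1,Z_2,\dots$ be the sets that test positive in line 6 during a maximal stretch with no reweighting. After $Z_i$ is tested, we have $T\subseteq Z_i$ and $q(T)=1$ for the rest of the stretch. If $T$ is split into two nearly equal parts, one part has $q\ge1/2$. Hence $|Z_{i+1}|\le\lceil|Z_i|/2\rceil$, which implies
$$|Z_{i+1}|-1\le\tfrac12(|Z_i|-1).$$
Each $|Z_i|-1$ is at least $L$, so these answers have total toll at most $3/L\le\theta/5$.

Every iteration that does not stop or give such an answer shrinks $R$, so the algorithm terminates. A stretch containing such an answer must end in a reweighting, because the algorithm cannot stop while $q(T)=1$.

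In line 5, the normalizing sum in (2) is at most $(1+2^{-\theta})/2$. The logarithm of this quantity is convex in $\theta$ and vanishes at $0$. It is therefore at most $\theta\log(3/4)\le-2\theta/5$. The sets added to $Y$ are disjoint, so at most $w$ of them contain a positive item.

If there are $u$ reweightings, the total toll is at most
$$1+\frac{\theta u}5+\theta w-\frac{2\theta u}5=\theta w+1-\frac{\theta u}{5}.$$
Since $|Y|\le Lu\le16u/\theta$, the lemma follows. □

**Lemma 3.2.2.** *BIPARTITE finds all edges between $A$ and $B$ with toll at most $(1+\gamma/2)\,e(A,B)+b$.*

**Proof.** By Lemma 3.2.1, the graph $H$ of line 4 contains all these edges. After each deletion it still contains all edges of $G$ on its vertex set.

In line 6 the maximum degree is below $g^2$. Each edge then meets, or is joined by an edge to, fewer than $2g^4$ other edges. Greedy coloring gives the required induced matchings; this is the standard bound for strong edge coloring (see [6]). So all pools are valid, and each edge is found exactly once.

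Let $e=e(A,B)$, and let $e_1$ of these edges be found in line 5. Let $h$ be the initial number of edges of $H$. Then $h\le g\sum_i|B_i|$, and line 5 makes at most $h/g^2$ calls. The pool of line 2 has at most $e$ positive items, and so do the pools of line 3 taken together. Lemmas 3.2.1 and 2.4.2 give the following table.

| Line | Toll at most |
|---|---|
| 2 | $\theta e+1-\lvert A'\rvert/g$ |
| 3 | $\theta e+(\lvert A'\rvert/g+1)-h/g^2$ |
| 5 | $e_1+h/g^2$ |
| 6 | $e-e_1+2g^4$ |
| Total | $(1+2\theta)e+2g^4+2$ |

Since $2\theta=\gamma/2$, this is the stated bound. □

**Lemma 3.2.3.** *PARTITION is well defined and outputs a partition of $V$ into known independent sets. If there are $K$ sets, then*
$$\text{toll}+a(K+\delta K^2)\le M_a(1+\sqrt m+\delta m),$$
*where $M_a\ge1$ depends only on $a$.*

**Proof.** From $r_k\le r_{2k}\le2r_k$ and the definition of $r_k$ we have
$$2\varphi(k)\le\varphi(2k)\le4\varphi(k),\qquad\max(k,\delta k^2)\le\varphi(k)\le k+\delta k^2.$$

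We first show that the scheme of line 1 exists. Choose all colorings independently and uniformly. Fix a graph $F$ with $m'$ edges and write $k_0=k_0(F)$. For a fixed matching of $k$ edges, the probability that each edge has equally colored ends is $k^{-k}$. So a coloring at level $k\ge k_0$ is bad with probability at most
$$\binom{m'}kk^{-k}\le\Bigl(\frac{3m'}{k^2}\Bigr)^k\le2^{-(4\alpha+1)k}.$$
The event $\kappa_\sigma(F)=2k$ requires all $r_k$ colorings at level $k$ to be bad. Summing over levels,
$$\mathbb E_\sigma\,2^{\alpha\varphi(\kappa_\sigma(F))}\le2^{\alpha\varphi(k_0)}+\sum_{k\ge k_0}2^{4\alpha\varphi(k)}\,2^{-(4\alpha+1)\varphi(k)}\le2^{\alpha\varphi(k_0)}+1\le2^{\alpha\varphi(k_0)+1}.$$
Thus $\mathbb E_\sigma2^{-f_\sigma(F)}\le1$ for every $F$. Averaging over $F$ with the weights $P(F)$ shows that a suitable scheme exists. By (2), line 1 has toll at most $f_\sigma(G)$.

Put $\kappa=\kappa_\sigma(G)$. The edges found for one coloring form a matching, so only bad colorings are abandoned. The algorithm therefore stops by level $\kappa$, and its output sets are known to be independent.

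A coloring at level $k$ uses at most $2k$ calls to FIND_EDGE, and so has toll at most $6k$. Lines 2–4 thus have toll at most $\sum_{k\le\kappa}6\varphi(k)\le12\varphi(\kappa)$. Also $K\le3\kappa$, so $K+\delta K^2\le12\varphi(\kappa)$. Therefore
$$\text{toll}+a(K+\delta K^2)\le f_\sigma(G)+\alpha\varphi(\kappa)=1+\alpha\varphi(k_0(G)).$$
Finally, $k_0(G)\le1+2\sqrt{3\cdot2^{4\alpha+1}m}$ and $\varphi(k)\le k+\delta k^2$. □

**Lemma 3.2.4.** *Suppose HIDDEN_GRAPH starts with $K$ blocks and runs for $p$ phases. Then it learns $G$. Moreover, $m=m_1+m_2$ for some $m_1,m_2\ge0$ such that its toll is at most*
$$(1+\gamma)m_1+m_2+\min(m_2,\,sKp)+(2b+s)K.$$

**Proof.** In each phase $I$ is known to be independent at all times. By line 7 it is nonempty, and every remaining vertex outside $I$ has a neighbor in it. We say that such a vertex *survives* the phase.

Lines 3–6 find all edges between $I$ and the survivors. Hence each edge is found exactly once, in the phase that removes its first endpoint. Let $m_1$ count the edges whose other endpoint is then in a block, and $m_2$ those whose other endpoint is then single.

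Consider one block in one phase, and let $J'$ be its set of survivors. By Lemma 3.2.2, its two calls have total toll at most $(1+\gamma/2)e(J',I)+2b$. If $|J'|\ge s$, then $e(J',I)\ge s\ge4b/\gamma$, so this is at most $(1+\gamma)e(J',I)$. Otherwise the block takes part in no later phase, which happens once per block.

At most $sK$ vertices ever become single. A single vertex $v$ has toll at most $1$ in the phase in which it joins $I$. In a phase that it survives, lines 4 and 6 together have toll at most $e(\{v\},I)+1$.

Let $\tau$ be the number of pairs consisting of a phase and a single vertex that survives it. Each such pair has an edge of its own among those counted by $m_2$, so $\tau\le m_2$. Clearly also $\tau\le sKp$. Adding the following rows proves the lemma.

| Lines | Toll at most |
|---|---|
| 3 and 5 | $(1+\gamma)m_1+2bK$ |
| 4 and 6, surviving vertices | $m_2+\tau$ |
| 4, vertices joining $I$ | $sK$ |

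□

**Proof of Theorem 1.** Take $\gamma=1$, $\delta=0$ and $a=2b+s$. Run PARTITION, and then HIDDEN_GRAPH on its output. By Lemma 3.2.4, the second part has toll at most $2m+aK$. By Lemma 3.2.3, the total toll is at most $2m+M_a(1+\sqrt m)$. Since $a$ is an absolute constant, (1) completes the proof. □

**Remark.** The constant $C$ obtained this way is very large. If instead we start HIDDEN_GRAPH with all vertices single, only lines 4 and 6 make queries. The proof of Lemma 3.2.4 then gives the explicit bound
$$c(G)\le\log\frac1{\mu(G)}+2m+n.$$

### 3.2.2. Graphs of small degeneracy

The second unit of toll per edge comes from $\tau$, which is small when there are few phases.

**Lemma 3.2.5.** *For every integer $B\ge1$, the number of phases satisfies $p^2\le4m/B+8B^2(d+1)^2$.*

**Proof.** Let $I_1,\dots,I_p$ be the removed sets. For $i<j$, every vertex of $I_j$ has a neighbor in $I_i$.

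If $p_1$ of these sets have at least $B$ vertices, then $m\ge B\binom{p_1}2$. Hence $p_1\le1+\sqrt{2m/B}$. The other $p_2$ sets together span at least $\binom{p_2}2$ edges on at most $Bp_2$ vertices. Hence $\binom{p_2}2\le dBp_2$ and $p_2\le1+2dB$.

It follows that $p\le\sqrt{2m/B}+2B(d+1)$. Squaring gives the lemma. □

**Proof of Theorem 2.** Choose, in this order,
$$\gamma=\varepsilon/4,\qquad a=2b+s,\qquad\delta=\gamma/M_a,\qquad B=\lceil4s/(\gamma\delta)\rceil.$$
All of these depend only on $\varepsilon$. Run PARTITION and then HIDDEN_GRAPH.

Since $sKp\le a\delta K^2+sp^2/\delta$, Lemmas 3.2.3 and 3.2.4 bound the total toll by
$$(1+\gamma)m+M_a(1+\sqrt m+\delta m)+\frac{sp^2}\delta.$$
Here $M_a\delta m=\gamma m$ and $M_a\sqrt m\le\gamma m+M_a^2/\gamma$. By Lemma 3.2.5,
$$\frac{sp^2}\delta\le\gamma m+\frac{8sB^2}\delta(d+1)^2.$$
The total toll is therefore at most $(1+4\gamma)m+C_\varepsilon(d+1)^2$, and (1) applies. □

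### 3.2.3. Worst case for a family of graphs

**Corollary 3.2.6.** *For $m\ge1$ the following hold, with absolute implied constants.*

1. *Every family $\mathcal F$ of graphs on $V$ with at most $m$ edges can be learned with $\log|\mathcal F|+2m+O(\sqrt m)$ queries. For infinitely many $m$, some such family requires $\log|\mathcal F|+2m+(1-o(1))\sqrt m$ queries, even if the hidden graph is promised to lie in it.*
2. *A hidden copy of any known graph $H$ with $n$ vertices and $m$ edges can be found with $\log(n!/|\mathrm{Aut}\,H|)+2m+O(\sqrt m)$ queries.*
3. *A hidden $m$-edge subgraph of a known graph with $N$ edges can be found, without knowing $m$, with at most*
$$\log\binom Nm+2m+O(\sqrt m)\le m\log\frac Nm+3.45\,m+O(1)$$
*queries.*

**Proof.** For the upper bound in (1), apply Theorem 1 to a prior that gives each member of $\mathcal F$ probability at least $1/(2|\mathcal F|)$. Part (2) is a special case.

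For the lower bound, let $G$ be the graph of Theorem 2.3.1(3). Let $\mathcal F$ consist of $G$ and the graphs $G_{xy}$ with $x,y$ among the $2t$ clique vertices. The proof of that theorem uses only these graphs, so $2t(t-1)+t$ queries are needed. Each member has at most $m=t(t-1)+1$ edges, and $\log|\mathcal F|=O(\log t)$.

For (3), give each subgraph with $j$ edges probability at least $1/\bigl(2(j+1)(j+2)\binom Nj\bigr)$. These numbers sum to at most $1/2$, so such a prior exists. Apply Theorem 1 and use $\log\binom Nm\le m\log(N/m)+1.443\,m$. □

For example, take $m=\lfloor n^{3/2}\rfloor$. By counting, a general graph with $m$ edges requires $\Omega(m\log n)$ queries. By (2), knowing its isomorphism type, whatever that type is, reduces the cost to at most $(2+o(1))m$.

# Concluding remarks

Suppose a strategy identifies each graph $G$ with $\ell(G)$ arbitrary yes/no questions. By Kraft's inequality and Theorem 1, it can be replaced by one that uses $\ell(G)+2m+O(\sqrt m+1)$ edge-detecting queries. Two disjoint cliques show that an excess of $2m+\sqrt m-O(1)$ can be unavoidable. The following questions remain.

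1. Determine the best coefficient of $\sqrt m$. Is an excess of $2m+(1+o(1))\sqrt m$ always attainable?
2. Let $v(G)$ be the least number of queries whose answers determine $G$. Can the excess be lowered to $v(G)+o(m)$ for all $G$ at once?
3. For which priors can these bounds be attained in polynomial time?
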